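\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EABF}{\mathrm{EABF}}
\newcommand{\EPE}{\mathrm{EPE}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Sharp rates for expected Bayes Factors and\\
collapse of the numerical posterior:\\
piecewise polynomial solvers under correlated noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Christen, Capistr\'an and Moreles bound the expected absolute Bayes Factor (EABF) of a numerical against an exact inverse problem, allowing correlated Gaussian noise, and conclude that it vanishes at the order of the solver. We determine what remains of this when the observations outnumber the mesh cells. We take $n$ quasi-uniform point observations in a cube and known noise of Mat\'ern type with Sobolev index $s$, possibly with a nugget. The parameter set is compact, and the forward map is smooth, with a pure spatial derivative of order $p$ that depends on the parameter. For every solver with piecewise polynomial output of degree less than $p$, on a parameter-independent shape-regular mesh with at most $cn$ cells, we bound from below both the EABF and the expected total variation error of the posterior. Splines attain the bound up to constants. Without a nugget, the best order in the mesh size is $p-s$ if $s<p-\frac12$ and at most $\frac12$ otherwise, and for $s\ge p$ both errors stay bounded away from zero. The numerical posterior can even lose the data altogether. In a logistic growth example the solver error is $O(n^{-4/3})$, yet the numerical posterior of the growth rate converges to a point mass at zero, whatever the true rate. We also find the sharp order of the admissible solver tolerance, and show that smoothing the output gives an error bound uniform in $n$.
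\end{abstract}

\section{Introduction}\label{sec:intro}

In the Bayesian Uncertainty Quantification of an inverse problem, the data $\by$ are noisy values of a Forward Map (FM), usually the solution of an ODE or PDE with parameter $\theta$. A prior $P_\Theta$ and a likelihood $P(\by|\theta)$ give the posterior
$$
P(d\theta|\by)=\frac{P(\by|\theta)P_\Theta(d\theta)}{P_{\bY}(\by)},
\qquad P_{\bY}(\by)=\int P(\by|\theta)P_\Theta(d\theta).
$$
In a computation the FM is replaced by a solver with discretization $\alpha$. This gives a numerical posterior $P^\alpha(d\theta|\by)$ and a numerical marginal likelihood $P^\alpha_{\bY}(\by)$, and one has to decide how fine $\alpha$ should be.

Many upper bounds are available. \citet{Cotter2010} and \citet{Sprungk2020} transfer errors in the FM or the likelihood to the posterior. \citet{Cvetkovic2023} bound the posterior error through the noise-weighted norm of the observed model error. \citet{Capistran2016} show for ODEs that the Bayes Factor $P^\alpha_{\bY}/P_{\bY}$ tends to 1 at the order of the solver.

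Our starting point is \citet{CCM}, who average over the data and allow correlated noise with precision matrix $\sigma^{-2}\bA$, $\bA=(a_{ij})$. For a solver with maximum error $K_0$ they obtain, to first order,
\begin{equation}\label{eq:ccm}
\EABF:=\|P_{\bY}-P^\alpha_{\bY}\|_{TV}\le \frac{K_0}{\sigma\sqrt{2\pi}}\sum_{i,j}|a_{ij}| .
\end{equation}
Hence a solver of order $p$ and mesh size $h$ has $\EABF=O(h^p)$, and for independent noise the tolerance $K_0\le 0.12\,\sigma/n$ suffices. The approach has since been extended to infinite dimensional parameters \citep{Capistran2022} and applied to a semilinear PDE \citep{Daza2020}.

However, the constant in $O(h^p)$ depends on the design and grows with $n$. These results do not say what a solver can achieve when each mesh cell contains many observations, as happens with images and dense sensor records. We answer this question for point observations with noise of Mat\'ern type, of Sobolev index $s$, and solvers with piecewise polynomial output. The answer is the rate
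\begin{equation}\label{eq:R}
R=\left(h\int_0^h \frac{\tau^{2p-2}}{(\tau+\delta)^{2s}}\,d\tau\right)^{1/2},
\end{equation}
where $\delta$ is the smallest length resolved by the data. Without a nugget, $\delta$ is the spacing of the observations. Under the assumptions of section~\ref{sec:setting} we prove the following.

\begin{enumerate}
\item Take a nondegenerate FM and a parameter-independent mesh with at most $cn$ cells. For \emph{every} solver of degree less than $p$ on that mesh, the EABF and the expected posterior error are each at least $c\min(1,R)$. Splines of optimal accuracy attain this rate (Theorem~\ref{thm:main}).
\item Suppose that $R\to\infty$, and that the number of cells and the number of observations per cell both grow. For such spline solvers, with an error that is Lipschitz in $\theta$, the numerical posterior concentrates on a set that does not depend on the data. If the solver is exact at some parameter, the posterior concentrates near the parameters whose solution is a polynomial (Theorem~\ref{thm:collapse}).
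\item If only $K_0$ is known, the sharp factor multiplying $K_0$ in (\ref{eq:ccm}) has order $\delta^{-s}$, whereas $\sum|a_{ij}|\ge c\delta^{-2s}$ (Proposition~\ref{prop:tol}).
\end{enumerate}

The closest earlier result comes from spatial statistics. \citet{BolinWallin} prove that, under infill asymptotics, the estimated coefficient of a fixed covariate tends to zero if the covariate lies outside the Cameron--Martin space of the noise and the true mean lies inside. They propose smoothing the covariate as a remedy. This is the qualitative form of our collapse for a linear FM on a fixed mesh. Here the solver converges while $n$ grows, the FM may be nonlinear, and the purpose is to find the rate. Similarly, \citet{TuoWu} show that a calibration estimator selects the parameter minimizing a native space norm of the model discrepancy. \citet{Bolin2026} bounds from above the shift in regression estimates when both the mean and the covariance are discretized by finite elements.

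That piecewise polynomials cannot beat the order $h^{p-s}$ in Sobolev norms is classical \citep{Widlund1977,LinXieXu}. Such a bound does not by itself bound the EABF or the posterior error from below, since a solver error may cancel in either of them. Our proof builds a linear statistic of the data that annihilates all possible solver outputs at once. To our knowledge the rate (\ref{eq:R}) and the two lower bounds are new.

Section~\ref{sec:setting} fixes the setting and section~\ref{sec:main} contains the results. Sections~\ref{sec:ode} and~\ref{sec:pde} give an ODE and a PDE example, and section~\ref{sec:disc} discusses the scope. The approximation estimates are proved in the appendices.

\section{Setting}\label{sec:setting}

Let $D=(0,1)^m$ be the observation window and let the computational domain $\Omega$ be an open cube containing $\bar D$. The prior $P_\Theta$ has compact support $\Theta\subset\R^d$. Fix an integer $p\ge1$, a real number $s>m/2$ and an integer $L>\max(p,s)$. We write $u_\theta$ for the observed component of the FM, and assume that $\theta\mapsto u_\theta$ is Lipschitz from $\Theta$ to $C^L(\bar\Omega)$. The FM is \emph{nondegenerate} if, for some coordinate $k$, the restriction of $\partial_k^pu_\theta$ to $D$ is not the same for all $\theta\in\Theta$.

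The data are
$$
y_i=u_\theta(x_i)+\varepsilon_i,\quad i=1,\dots,n,\qquad \varepsilon\sim N_n(0,\sigma^2\bA^{-1}),
$$
with known covariance $\sigma^2\bA^{-1}$. Put $\ell=n^{-1/m}$ and fix a large constant $C_0$. The locations $x_i\in\bar D$ are at least $\ell/C_0$ apart, and every point of $\bar D$ is within $C_0\ell$ of one of them. The correlation matrix is
$$
\bA^{-1}=(1-\nu^2)\big(\rho(x_i-x_j)\big)_{ij}+\nu^2\mathbf I,\qquad 0\le\nu^2\le\tfrac12 ,
$$
where $\rho$ is a continuous correlation function with Fourier transform $\hat\rho(\xi)\asymp(1+|\xi|^2)^{-s}$. This includes the Mat\'ern family. The exponential correlation $e^{-|x|}$ has $s=(m+1)/2$. The nugget $\nu^2$ may vanish or depend on $n$. The length $\delta$ in (\ref{eq:R}) is defined by
$$
\delta^{2s}=\ell^{2s}+\nu^2/n .
$$

Positive constants $c,C$, and those implied by $\asymp$, may depend on the fixed objects above, including $\sigma$, the FM and the prior. They do not depend on $n$, $\nu$, the locations or the mesh. They depend on the solver only through the constant $K$ in (\ref{eq:opt}) and (\ref{eq:lip}), when these are assumed. Subscripts indicate further dependence.

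Identifying a function with its vector of values at the $x_i$, we write $\langle f,g\rangle_{\bA}=f'\bA g$, with norm $\|\cdot\|_{\bA}$. A vector $\lambda\in\R^n$, of Euclidean norm $|\lambda|$, acts by $\lambda(g)=\sum_i\lambda_ig(x_i)$. Its dual norm is $\|\lambda\|_*=(\lambda'\bA^{-1}\lambda)^{1/2}$, so $\lambda(\varepsilon)$ has standard deviation $\sigma\|\lambda\|_*$. Sobolev norms are taken on $\R^m$. Appendix~\ref{app:norms} shows that
\begin{equation}\label{eq:norms}
\|g\|_{\bA}\le C\|g\|_{H^s},\qquad
\|g\|_{\bA}^2\le \frac{C}{n\delta^{2s}}\sum_i g(x_i)^2,\qquad
\tr\bA\ge c\delta^{-2s}.
\end{equation}
Fix $\zeta\in C_c^\infty(\Omega)$ equal to 1 on $\bar D$. The first inequality, applied to $\zeta u_\theta$ and to differences of these functions, gives
\begin{equation}\label{eq:ubound}
\|u_\theta\|_{\bA}\le C,\qquad \|u_\theta-u_{\theta'}\|_{\bA}\le C|\theta-\theta'| .
\end{equation}
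We also fix $\kappa_1\in(0,1]$ smaller than the distance from $\supp\zeta$ to $\partial\Omega$, and a smooth kernel $\omega$ supported in the unit ball such that convolution with $\omega$ reproduces polynomials of degree less than $L$. Put $\omega_\tau=\tau^{-m}\omega(\cdot/\tau)$.

\subsection{Meshes and global error control}

A \emph{mesh} is a partition of $\bar\Omega$ into at most $N$ closed convex cells $T$ with disjoint interiors, each containing a ball of radius $\diam(T)/C_0$. We put $h=N^{-1/m}$. The cells may have very different sizes. The mesh is \emph{quasi-uniform} if $h/C_0\le\diam T\le C_0h$ for all $T$.

Let $\Gamma$ be the union of the cell boundaries, and $\Gamma_\tau$ the set of points of $\Omega$ at distance less than $\tau$ from $\Gamma$. Shrinking $T$ about the centre of its ball shows that $|T\cap\Gamma_\tau|\le mC_0\tau|T|/\diam T$. By H\"older's inequality,
\begin{equation}\label{eq:vol}
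|\Gamma_\tau|\le C\tau\sum_T|T|^{1-1/m}\le C\tau/h .
\end{equation}

Let $V$ be the space of functions that agree, in the interior of each cell, with a polynomial of degree less than $p$ in each variable. No continuity is required, and values on $\Gamma$ are arbitrary. A \emph{solver} is a measurable map $\theta\mapsto v_\theta$, and the numerical model uses $v_\theta$ in place of $u_\theta$. Its error is $e_\theta=u_\theta-v_\theta$. Finite elements, discontinuous Galerkin methods, polynomial finite volume reconstructions and Runge--Kutta methods with dense output all take values in spaces of this form.

We call the solver a \emph{spline solver of order $p$} if the mesh is quasi-uniform and, for all $\theta$,
\begin{equation}\label{eq:opt}
v_\theta\in V\cap C^{p-2}(\Omega),\qquad \sup_\Omega|e_\theta|\le Kh^p .
\end{equation}
For $p=1$ the continuity condition is void.

Evaluating (\ref{eq:R}) gives $R\asymp h^p\delta^{-s}$ for $h\le\delta$, and for $h\ge\delta$
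\begin{equation}\label{eq:cases}
R\asymp
\begin{cases}
h^{p-s}, & s<p-\frac12,\\
\big(h\log(2h/\delta)\big)^{1/2}, & s=p-\frac12,\\
h^{1/2}\,\delta^{\,p-s-1/2}, & s>p-\frac12 .
\end{cases}
\end{equation}
The rate enters through two lemmas. The first, proved in Appendix~\ref{app:stat}, provides two statistics that agree on $V$ but differ on the exact solution.

\begin{lemma}\label{lem:stat}
There are constants $M\ge1$ and $\kappa_0\in(0,1]$ with the following property. Take a coordinate $k$ and $\chi\in C_c^\infty(D)$ with $|\chi|\le1$, and put $a(\theta)=\int\chi\,\partial_k^pu_\theta$. There is $\tau_\chi>0$ such that, if $\kappa\le\kappa_0$ and $M\ell\le\kappa h\le\tau_\chi$, then for every mesh there are $\Lambda_0,\Lambda_1\in\R^n$ with
\begin{enumerate}
\item[(i)] $\Lambda_0(v)=\Lambda_1(v)$ for all $v\in V$;
\item[(ii)] $|\Lambda_0(u_\theta)-a(\theta)|\le C\ell$ and $|\Lambda_1(u_\theta)|\le C\kappa$ for all $\theta$;
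\item[(iii)] $\|\Lambda_0\|_*+\sqrt n\,|\Lambda_0|\le C_\chi$;
\item[(iv)] $\|\Lambda_1\|_*\le C_\kappa(1+1/R)$, and $\|\Lambda_1\|_*\le C_\kappa/R$ if the mesh is quasi-uniform.
\end{enumerate}
\end{lemma}

The second is proved in Appendix~\ref{app:spline}.

\begin{lemma}\label{lem:spline}
On a quasi-uniform mesh, for $u\in C^p(\bar\Omega)$ and $v\in V\cap C^{p-2}(\Omega)$,
$$
\|u-v\|_{\bA}\le CR\Big(\|u\|_{C^p}+h^{-p}\sup_\Omega|u-v|\Big).
$$
\end{lemma}

\subsection{Bayes Factors and posterior error}

We measure the effect of the solver by the EABF of \citet{CCM} and by the expected posterior error,
\begin{align*}
\EABF&=\int\frac12\left|1-\frac{P^\alpha_{\bY}(\by)}{P_{\bY}(\by)}\right|P_{\bY}(\by)\,d\by,\\
\EPE&=\int\|P(\cdot|\by)-P^\alpha(\cdot|\by)\|_{TV}\,P_{\bY}(\by)\,d\by .
\end{align*}
The total variation distance between the two joint laws of $(\theta,\by)$ is
$$
\mathcal T=\E\big[2\Phi\big(\|e_\theta\|_{\bA}/2\sigma\big)-1\big],
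$$
where $\theta\sim P_\Theta$ and $\Phi$ is the standard normal distribution function. The law $P_{\bY}(\by)P^\alpha(d\theta|\by)\,d\by$ is at distance $\EPE$ from the exact joint law and $\EABF$ from the numerical one. Since also $\EABF\le\mathcal T$, the triangle inequality gives
\begin{equation}\label{eq:joint}
\mathcal T\le\EABF+\EPE\le3\mathcal T\le C\,\E\|e_\theta\|_{\bA}.
\end{equation}
Comparing the characteristic functions of $P_{\bY}$ and $P^\alpha_{\bY}$, we also have, for every $\lambda\in\R^n$,
\begin{equation}\label{eq:char}
\big|\E e^{\ii\lambda(u_\theta)}-\E e^{\ii\lambda(v_\theta)}\big|\le 2e^{\sigma^2\|\lambda\|_*^2/2}\,\EABF .
\end{equation}

\section{Main results}\label{sec:main}

\begin{theorem}\label{thm:main}
(a) Let the FM be nondegenerate. There is $c>0$ such that, for $N\le cn$, every mesh and every solver with values in $V$ satisfy
$$
\EABF\ge c\min(1,R)\qquad\text{and}\qquad \EPE\ge c\min(1,R).
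$$
If the mesh is allowed to depend on $\theta$, with at most $N$ cells for each $\theta$, then $\EABF+\EPE\ge c\min(1,R)$.

(b) For all $n$ and $N$, every spline solver of order $p$ satisfies
$$
\EABF+\EPE\le C\min(1,R).
$$
\end{theorem}

\begin{proof}
Part (b) follows from Lemma~\ref{lem:spline} and (\ref{eq:joint}).

For (a), choose $k$ and $\chi$ so that the function $a$ of Lemma~\ref{lem:stat} is not constant. It is continuous and $\Theta$ is the support of the prior, so
$$
\mu:=\inf_{z\in\R}\E|a(\theta)-z|>0,\qquad \E a^2\ge\mu^2 .
$$
Let $\kappa\le\min(\kappa_0,\tau_\chi)$. The lemma applies whenever $N\le(\kappa/M)^mn$, and then $\ell\le\kappa$. Put
$$
\Lambda=\Lambda_0-\Lambda_1,\quad a_0(\theta)=\Lambda_0(u_\theta),\quad a_1(\theta)=\Lambda(u_\theta),\quad r=\min(1,R).
$$
Both $a_0$ and $a_1$ are uniformly within $C\kappa$ of $a$. Fix $\kappa$ so small that they are within $\mu/2$ of $a$ and $\E a_0a_1\ge\mu^2/2$. They are then bounded by $B=\max|a|+\mu$. Moreover, $\Lambda$ vanishes on $V$, and $\|\Lambda_0\|_*+\|r\Lambda\|_*\le C$.

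\medskip\noindent\emph{The Bayes Factor.} For $0<t\le1$, the product
$$
\big(e^{\ii t\Lambda_0(g)}-1\big)\big(e^{\ii tr\Lambda(g)}-1\big)
$$
is zero when $g=v_\theta$. Expand it and apply (\ref{eq:char}) to $t\Lambda_0+tr\Lambda$, $t\Lambda_0$ and $tr\Lambda$. This gives
$$
C\,\EABF\ge\big|\E(e^{\ii ta_0}-1)(e^{\ii tra_1}-1)\big|\ge t^2r\,\E a_0a_1-t^3rB^3,
$$
where we used $|(e^{\ii x}-1)(e^{\ii z}-1)+xz|\le|xz|(|x|+|z|)/2$. A small fixed $t$ yields $\EABF\ge cr$.

\medskip\noindent\emph{The posterior.} Draw $(\theta,\by)$ from the exact model and then draw $\theta'$ from $P^\alpha(\cdot|\by)$. The laws of $(\theta,\by)$ and $(\theta',\by)$ are at total variation distance $\EPE$.

The numerical posterior depends on $\by$ only through the numbers $\langle\by,v\rangle_{\bA}$, $v\in V$. For such $v$, the covariance of $\Lambda(\varepsilon)$ and $\langle\varepsilon,v\rangle_{\bA}$ is $\sigma^2\Lambda(v)=0$. Hence the centred Gaussian variable $\Lambda(\varepsilon)$ is independent of $(\theta,\theta')$.

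Now put $t=1/B$, $X=a_1(\theta)$ and $X'=a_1(\theta')$. Since $\Lambda(\by)=X+\Lambda(\varepsilon)$,
\begin{equation}\label{eq:sin}
2B\,\EPE\ge\E\big[(X-X')\sin(tr\Lambda(\by))\big]
=e^{-\sigma^2t^2\|r\Lambda\|_*^2/2}\,\E\big[(X-X')\sin(trX)\big].
\end{equation}
The exponential factor is at least $c$. On $[-B,B]$ the function $S(x)=(1-\cos(trx))/(tr)$ satisfies $0\le S\le B$ and $S''\ge tr/2$. Therefore
$$
(X-X')\sin(trX)\ge S(X)-S(X')+\frac{tr}{4}(X-X')^2 .
$$
As $|\E S(X)-\E S(X')|\le B\,\EPE$, inequality (\ref{eq:sin}) gives
$$
r\,\E(X-X')^2\le C\,\EPE .
$$

It remains to bound $\E(X-X')^2$ from below. Let $\E_0$ refer to the same experiment with $\by=\varepsilon$. There $\theta'$ is independent of $\theta$, so $\E_0|X-X'|\ge\mu/2$. Given $\theta$, the density of this experiment with respect to the original one has second moment $\exp(\|u_\theta\|_{\bA}^2/\sigma^2)$, which is bounded by (\ref{eq:ubound}). By the Cauchy--Schwarz inequality, $\mu^2/4\le C\,\E(X-X')^2$. Thus $\EPE\ge cr$.

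\medskip\noindent\emph{Meshes depending on $\theta$.} For each $\theta$, use the $\Lambda$ that belongs to its mesh. Then
$$
\|e_\theta\|_{\bA}\ge c\,|r\Lambda(e_\theta)|=cr|\Lambda(u_\theta)|\ge cr\big(|a(\theta)|-\mu/2\big)_+ .
$$
The last factor is bounded and has mean at least $\mu/2$. Hence $\mathcal T\ge cr$, and (\ref{eq:joint}) completes the proof.
\end{proof}

\begin{corollary}\label{cor:rates}
Let the FM be nondegenerate, $\nu=0$ and $N\le cn$. The infimum of the EABF, over all meshes with at most $N$ cells and all solvers with values in the corresponding space $V$, has order
$$
\begin{cases}
h^{p-s}, & s<p-\frac12,\\
\min\big\{1,(h\log(2h/\ell))^{1/2}\big\}, & s=p-\frac12,\\
\min\big\{1,h^{1/2}\ell^{\,p-s-1/2}\big\}, & p-\frac12<s<p,\\
1, & s\ge p .
\end{cases}
$$
The same holds for the EPE.
\end{corollary}

\begin{proof}
On the uniform mesh with $\lfloor N^{1/m}\rfloor^m$ cubes, tensor product splines of degree $p-1$ with simple knots approximate $C^p$ functions uniformly to order $h^p$ \citep{deBoorFix}. So a spline solver of order $p$ exists. Apply Theorem~\ref{thm:main} and (\ref{eq:cases}) with $\delta=\ell\le h$. For $s\ge p$ we have $R^2\asymp(h/\ell)\ell^{2p-2s}\ge1$.
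\end{proof}

A total variation error near 1 could come from a small shift of a narrow posterior. The next theorem shows that, when $R$ is large, the failure is of a different kind. Define
$$
\Psi(\theta)=\|e_\theta\|_{\bA}/R,\qquad
\Theta_0=\{\theta\in\Theta:\ \partial_k^pu_\theta=0\text{ on $D$ for all }k\}.
$$
Neither involves the data. The set $\Theta_0$ consists of the parameters whose solution is, on $D$, a single polynomial of degree less than $p$ in each variable.

\begin{theorem}\label{thm:collapse}
Consider a sequence of designs, quasi-uniform meshes and solvers with values in $V$ along which $N\to\infty$, $N/n\to0$, $R\to\infty$ and $\sup_{\theta}\sup_\Omega|e_\theta|\to0$.

(a) For every $\theta$ and $k$,
$$
\liminf\|v_\theta\|_{\bA}/R=\liminf\Psi(\theta)\ge c\,\|\partial_k^pu_\theta\|_{L^1(D)} .
$$
If $P_\Theta(\Theta_0)=0$, then $\EABF\to1$.

(b) Suppose also that these are spline solvers of order $p$ and that
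\begin{equation}\label{eq:lip}
\sup_\Omega|e_\theta-e_{\theta'}|\le Kh^p|\theta-\theta'| ,
\end{equation}
with $K$ fixed. Let the data come from the exact model at any $\theta^*\in\Theta$. Then, for every $\eta>0$,
$$
P^\alpha\big(\Psi\le\min_\Theta\Psi+\eta\ \big|\ \by\big)\to1\quad\text{in probability.}
$$

(c) Suppose, in addition to the hypotheses of (b), that $e_{\theta_0}=0$ for some fixed $\theta_0\in\Theta$. Then $P^\alpha(U|\by)\to1$ in probability for every open $U\supset\Theta_0$, whatever $\theta^*$ is. In contrast, the supremum of the density of the exact posterior with respect to the prior is bounded in probability. If $P_\Theta(\Theta_0)=0$, then $\EPE\to1$.
\end{theorem}

\begin{proof}
(a) By (\ref{eq:ubound}), $\|v_\theta\|_{\bA}=R\Psi(\theta)+O(1)$ uniformly in $\theta$. For fixed $\chi$ and $\kappa\le\kappa_0$, Lemma~\ref{lem:stat} eventually applies. By (iii), $|\Lambda_0(e_\theta)|\le C_\chi\sup|e_\theta|\to0$. So (i) and (ii) give
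\begin{equation}\label{eq:L1v}
\Lambda_1(v_\theta)=\Lambda_0(v_\theta)\to a(\theta)\quad\text{uniformly in }\theta .
\end{equation}
Taking $\kappa=\kappa_0$ in (iv), we get $\liminf\|v_\theta\|_{\bA}/R\ge c|a(\theta)|$, with $c$ independent of $\chi$. The supremum over $\chi$ gives the first claim.

Let $P_\Theta(\Theta_0)=0$ and $\gamma>0$. Countably many pairs $(\chi,k)$ suffice to detect every $\theta\notin\Theta_0$. We can therefore choose $\eta>0$ and finitely many pairs, with associated functions $a^{(j)}$, such that $P_\Theta(\max_j|a^{(j)}|>3\eta)>1-\gamma$. Choose $\kappa$ so that (ii) gives $|\Lambda_1^{(j)}(u_\theta)|\le\eta$. By (iv), $\Lambda_1^{(j)}(\varepsilon)\to0$ in probability. The event $\{\max_j|\Lambda_1^{(j)}(\by)|>2\eta\}$ thus has probability $o(1)$ under $P_{\bY}$. By (\ref{eq:L1v}) it has probability at least $1-\gamma-o(1)$ under $P_{\bY}^\alpha$.

(b) Apply Lemma~\ref{lem:spline} to $(u_\theta,v_\theta)$ and to differences of such pairs. It shows that $\Psi$ is bounded and Lipschitz, uniformly along the sequence. Together with (\ref{eq:ubound}) it also gives $\|v_\theta\|_{\bA}\le CR$ and $\|v_\theta-v_{\theta'}\|_{\bA}\le CR|\theta-\theta'|$ once $R\ge1$. Compare the Gaussian process $\langle\varepsilon,v_\theta\rangle_{\bA}$ with $CR\,\theta\cdot Z$, where $Z\sim N_d(0,\mathbf I)$. The Sudakov--Fernique inequality yields
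$$
\E\sup_\theta|\langle\varepsilon,v_\theta\rangle_{\bA}|\le CR .
$$
Up to a term free of $\theta$, the numerical log-likelihood is therefore
$$
\frac{\langle u_{\theta^*}+\varepsilon,v_\theta\rangle_{\bA}}{\sigma^2}-\frac{\|v_\theta\|_{\bA}^2}{2\sigma^2}
=-\frac{R^2\Psi(\theta)^2}{2\sigma^2}+O_P(R),
$$
uniformly in $\theta$ and $\theta^*$.

On a ball of radius $c\eta$ about a minimizer of $\Psi$ we have $\Psi\le\min\Psi+\eta/2$. By compactness, all balls of that radius centred in $\Theta$ have prior mass at least some $c_\eta>0$. Hence
$$
P^\alpha(\Psi>\min\Psi+\eta\,|\,\by)\le c_\eta^{-1}\exp\Big(-\frac{3\eta^2R^2}{8\sigma^2}+O_P(R)\Big)\to0 .
$$

(c) Now $\min\Psi=0$. By (a) and the uniform Lipschitz bound, $\Psi$ is eventually bounded below by a positive constant on the compact set $\Theta\setminus U$. So (b) gives the first claim, uniformly in $\theta^*$.

The same Gaussian comparison, with (\ref{eq:ubound}), shows that the exact log-likelihood is $O_P(1)$ uniformly in $\theta$ and $\theta^*$, up to a term free of $\theta$. This is the second claim. If $P_\Theta(\Theta_0)=0$, we may take $U$ of arbitrarily small prior mass, and $\EPE\to1$ follows.
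\end{proof}

Finally, we consider solvers about which only a tolerance is known, as in (\ref{eq:ccm}). They need not take values in $V$.

\begin{proposition}\label{prop:tol}
(a) The supremum of the EABF over all solvers with $|e_\theta(x_i)|\le K_0$ for all $\theta$ and $i$ has order $\min(1,K_0\delta^{-s})$.

(b) Let $\sup_\theta\sup_\Omega|e_\theta|\le K_0$, with $0<K_0\le1$. If $v_\theta$ is replaced by $\omega_\tau*v_\theta$ with $\tau=\kappa_1K_0^{1/L}$, then $\EABF+\EPE\le CK_0^{1-s/L}$ for every $n$.
\end{proposition}

\begin{proof}
(a) The upper bound follows from (\ref{eq:norms}) and (\ref{eq:joint}). For the lower bound, averaging over signs gives $z\in\{\pm1\}^n$ with $\|z\|_{\bA}^2\ge\tr\bA\ge c\delta^{-2s}$. Put $b=\min(K_0,1/\|z\|_{\bA})$ and $v_\theta(x_i)=u_\theta(x_i)+bz_i$. Let $\lambda=t\bA z/\|z\|_{\bA}$, so that $\|\lambda\|_*=t$. By (\ref{eq:ubound}) we can fix $t\in(0,1]$ with $|\lambda(u_\theta)|\le1$ for all $\theta$. Then $|\E e^{\ii\lambda(u_\theta)}|\ge\cos1$ and $\lambda(v_\theta)=\lambda(u_\theta)+tb\|z\|_{\bA}$. So (\ref{eq:char}) gives $\EABF\ge cb\|z\|_{\bA}$.

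(b) The new error agrees on $\bar D$ with $g=\zeta\,(u_\theta-\omega_\tau*u_\theta+\omega_\tau*e_\theta)$. We have
$$
\|g\|_{L^2}\le C(\tau^L+K_0)\le CK_0,\qquad \|g\|_{H^L}\le C(1+\tau^{-L}K_0)\le C .
$$
Interpolation gives $\|g\|_{H^s}\le CK_0^{1-s/L}$. Now use (\ref{eq:norms}) and (\ref{eq:joint}).
\end{proof}

\subsection{Remarks on the results}

\begin{itemize}
\item Since $\sum|a_{ij}|\ge\tr\bA$, the bound (\ref{eq:ccm}) asks for a tolerance of order $\delta^{2s}$ or less. Proposition~\ref{prop:tol}(a) relaxes this to order $\delta^s$, and no rule based on the tolerance alone can go further for the unsmoothed likelihood. The sharp tolerance is $n^{-s/m}$ without a nugget and $n^{-1/2}$ with a fixed nugget.

\item Theorem~\ref{thm:main} does not contradict the order $p$ found by \citet{CCM}. For fixed $n$ one eventually has $h\le\delta$, and then $R\asymp h^p\delta^{-s}$. Without a nugget, this regime begins only when there are about as many cells as observations.

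\item A fixed nugget postpones the loss of order but does not remove it. In that case $\delta\asymp n^{-1/(2s)}$. While $n\le h^{-2s}$ we have $R\asymp\sqrt n\,h^p$, and for larger $n$ the rates (\ref{eq:cases}) apply.

\item The lower bound holds for each nondegenerate FM and makes no assumption on how $v_\theta$ is computed. Grading the mesh, computing the nodal values exactly, or projecting the exact solution onto $V$ cannot beat it.

\item Smoothing, the remedy proposed by \citet{BolinWallin} for covariates, escapes the lower bound because the smoothed output leaves $V$. By Proposition~\ref{prop:tol}(b), a solver of order $p$ then gives order $p(1-s/L)$ uniformly in $n$. For an infinitely smooth FM this is as close to $p$ as desired.
\end{itemize}

\section{Example using an ODE: Logistic growth}\label{sec:ode}

We take the equation used by \citet{CCM},
$$
u'=\theta_1u(1-u/\theta_2),\qquad u(-1)=100,
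$$
on $\Omega=(-1,2)$, with a uniform prior on $\Theta=[0,5]\times[500,1500]$. There are $n$ equally spaced observations in $[0,1]$, with the Mat\'ern correlation $\rho(t)=(1+|t|)e^{-|t|}$ and no nugget. Thus $s=2$ and $\delta=1/n$.

Solve the equation with $N$ equal steps of an explicit Runge--Kutta method of order at least 2, and interpolate linearly to the observation times. Then $p=2$ and (\ref{eq:opt}) holds for large $N$. Differentiating the scheme in $\theta$ gives the same scheme for the sensitivity equations. So $\partial_\theta e_\theta=O(h^2)$ uniformly, which gives (\ref{eq:lip}).

For $\theta_1>0$ the solution is strictly increasing, and
$$
u''=\theta_1^2\,u\,(1-u/\theta_2)(1-2u/\theta_2)
$$
vanishes on no interval. For $\theta_1=0$ the solution is constant and the solver is exact. Hence $\Theta_0=\{\theta_1=0\}$, which has prior probability zero.

Here $R\asymp(n/N)^{1/2}$ for $N\le n$ and $R\asymp(n/N)^2$ for $N\ge n$. If $N/n\to\infty$, the EABF and the EPE tend to 0 by Theorem~\ref{thm:main}(b). If $N\to\infty$ and $N/n\to0$, both tend to 1 by Theorem~\ref{thm:collapse}, and
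$$
P^\alpha(\theta_1<\eta\,|\,\by)\to1\quad\text{in probability, for every $\eta>0$ and every true $\theta^*$.}
$$
The numerical analysis becomes certain that the population does not grow.

For instance, $N=\lceil n^{2/3}\rceil$ gives a maximum solver error $O(n^{-4/3})$. This eventually meets the rule $K_0\le0.12\,\sigma/n$, so that rule must not be carried over from independent to correlated noise. The experiments of \citet{CCM} use independent noise and are not affected.

\section{Example using a PDE: Poisson's equation}\label{sec:pde}

Let $\Omega=(-1,2)^m$ with $m\le3$, and $u(x)=\prod_k\sin(\pi(x^{(k)}+1)/3)$, where $x^{(k)}$ denotes the $k$th coordinate. We infer the source strength $\theta$, uniform on $[0,1]$, in
$$
-\Delta u_\theta=\theta\,\frac{m\pi^2}{9}\,u\ \text{ in }\Omega,\qquad u_\theta=0\ \text{ on }\partial\Omega .
$$
The solution is $u_\theta=\theta u$. The noise has the exponential correlation $e^{-|x|}$ and no nugget. The solver is the piecewise linear Galerkin method on a quasi-uniform triangulation, so $p=2$ and $v_\theta=\theta v$.

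The FM is nondegenerate and the $L^2$ error of the solver is $O(h^2)$. Nevertheless, for $N\le cn$, Theorem~\ref{thm:main} bounds both the EABF and the EPE from below by a constant times
$$
h\quad(m=1),\qquad \min\big\{1,(h\log(2h/\ell))^{1/2}\big\}\quad(m=2),\qquad 1\quad(m=3).
$$

Let $m=3$, $N\to\infty$ and $N/n\to0$, so that $R\asymp(n/N)^{1/6}$. The $L^2$ estimate and an inverse inequality give $\sup|u-v|\le Ch^{1/2}\to0$. Theorem~\ref{thm:collapse}(a) then gives $\|v\|_{\bA}\ge cR$ eventually. As a function of $\theta$, the numerical likelihood is proportional to a Gaussian density with
$$
\text{mean}\ \ \frac{\langle\by,v\rangle_{\bA}}{\|v\|_{\bA}^2}=O_P(1/R),\qquad
\text{standard deviation}\ \ \frac{\sigma}{\|v\|_{\bA}}=O(1/R).
$$
So the numerical posterior concentrates at $\theta=0$ whatever the true source is, although the finite element solution converges uniformly.

\section{Discussion}\label{sec:disc}

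Smooth correlated noise has little variance at short wavelengths, so its likelihood penalizes short-wavelength misfit heavily. A piecewise polynomial has misfit of exactly this kind, at the scale of the cells and along their boundaries. The integral in (\ref{eq:R}) adds up the contributions from all scales below $h$, discounting those that the data do not resolve. When the total is large, the parameter with the smoothest numerical solution can be preferred to the one that generated the data.

The results have limits. The constants depend on the problem and on $\sigma$, and we have not computed them. We assume a known covariance and quasi-uniform point observations. The matching upper bound is for splines of maximal smoothness, and we do not claim that less smooth elements of the same degree attain it. For meshes that depend on $\theta$, we bound only the sum of the two errors. Finally, the lower bound does not cover methods that alter the noise model along with the FM, such as those of \citet{Bolin2026} and \citet{SchneiderHelin}.

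\appendix

\section{The noise norm and local quadrature}\label{app:norms}

This appendix uses standard techniques of scattered data approximation \citep{Wendland}. We need the Bramble--Hilbert lemma, including its fractional version \citep{DupontScott}, combined with the Sobolev embedding. If $S$ is a cube or ball and $b\in\{s,L\}$, then
\begin{equation}\label{eq:BH}
\inf_{\deg P<L}\ \sup_S|g-P|\le C(\diam S)^{b-m/2}|g|_{H^b(S)} .
\end{equation}
Here $|\cdot|_{H^b(S)}$ is the top order Sobolev--Slobodeckij seminorm. Over any family of sets $S$ with bounded overlap, the squares of these seminorms sum to at most $C\|g\|_{H^b}^2$.

\begin{proof}[Proof of (\ref{eq:norms})]
Regard $\lambda$ as the measure with mass $\lambda_i$ at $x_i$. The assumption on $\hat\rho$ gives
\begin{equation}\label{eq:dual}
\|\lambda\|_*^2\asymp\|\lambda\|_{H^{-s}}^2+\nu^2|\lambda|^2 .
\end{equation}
The first inequality follows by duality.

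For the second, place disjoint copies of a smooth bump of width $c\ell$ at the $x_i$, with values $\lambda_i$ there, and call their sum $G$. Then $\lambda(G)=|\lambda|^2$ and $\|G\|_{H^b}\le C\ell^{m/2-b}|\lambda|$ for $b=0,L$, hence also for $b=s$. So $\|\lambda\|_{H^{-s}}^2\ge cn\ell^{2s}|\lambda|^2$. By (\ref{eq:dual}), the least eigenvalue of $\bA^{-1}$ is at least $cn\delta^{2s}$, as required.

For the third we may assume $n$ large, since $\tr\bA\ge1$. There are at least $cn$ disjoint cubes of side $C\ell$ in $D$, each containing a bounded number of locations, and more than the dimension of the polynomials of degree less than $L$. On each cube choose a unit vector $\lambda$ that annihilates these polynomials. By (\ref{eq:BH}) and (\ref{eq:dual}), $\|\lambda\|_*^2\le Cn\delta^{2s}$, so $\lambda'\bA\lambda\ge\|\lambda\|_*^{-2}\ge c/(n\delta^{2s})$. These vectors are orthonormal, and summing over them bounds the trace.
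\end{proof}

\begin{lemma}\label{lem:quad}
There is $M\ge1$ such that, if $M\ell\le1$, there is a linear map $\varphi\mapsto\lambda[\varphi]$ from $C_c^\infty(D)$ to $\R^n$ with the following properties.
\begin{enumerate}
\item[(a)] If $v\in V$ and $\supp\varphi$ is disjoint from $\Gamma_{M\ell}$, then $\lambda[\varphi](v)=\int\varphi v$.
\item[(b)] $|\lambda[\varphi](g)-\int\varphi g|\le C\ell^b\|\varphi\|_{L^2}\|g\|_{H^b}$ for $b\in\{s,L\}$.
\item[(c)] $\sqrt n\,|\lambda[\varphi]|\le C\|\varphi\|_{L^2}$ and $\|\lambda[\varphi]\|_*\le C(\|\varphi\|_{H^{-s}}+\delta^s\|\varphi\|_{L^2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Divide $\bar D$ into closed cubes $S$ of side $1/\lceil2\sqrt m/(M\ell)\rceil$. Their diameter is at most $M\ell/2$ and their side is at least $M\ell/(3\sqrt m)$. Let $P$ have degree less than $L$ in each variable. Then $|\nabla P|\le C(M\ell)^{-1}\sup_S|P|$ on $S$. For large $M$, every point of $S$ is within $C\ell$ of a location in $S$. Both constants are independent of $M$, so we can fix $M$ with
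$$
\sup_S|P|\le2\max_{x_i\in S}|P(x_i)| .
$$

On each $S$, let $Qg$ be the least squares fit by such a polynomial to the values $g(x_i)$, $x_i\in S$. It reproduces these polynomials, and $\sup_S|Qg|^2\le4\sum_{x_i\in S}g(x_i)^2$. Define $\lambda[\varphi](g)=\int\varphi\,Qg$.

In (a), each cube meeting $\supp\varphi$ lies in the interior of one cell, so $Qv=v$ on it. For (b), each cube contains a bounded number of locations. Hence $\sup_S|g-Qg|\le C\inf_P\sup_S|g-P|$, and (\ref{eq:BH}) gives $\|g-Qg\|_{L^2(D)}\le C\ell^b\|g\|_{H^b}$.

The first part of (c) follows from $\|Qg\|_{L^2(D)}^2\le Cn^{-1}\sum_ig(x_i)^2$. By (b), $\|\lambda[\varphi]\|_{H^{-s}}\le\|\varphi\|_{H^{-s}}+C\ell^s\|\varphi\|_{L^2}$, and (\ref{eq:dual}) gives the second part.
\end{proof}

Both remaining proofs sum over dyadic scales. Given $\kappa\in(0,1]$, put $\tau_j=2^{-j}\kappa h$. Let $J$ be the largest $j\ge0$ with $\tau_j\ge M\delta$, and let $J=0$ if there is none. Put
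\begin{equation}\label{eq:W}
w_j=\frac{h\,\tau_j^{2p-1}}{(\tau_j+\delta)^{2s}},\qquad W=\sum_{j=0}^Jw_j .
\end{equation}
Then $c_\kappa R^2\le W\le C_\kappa R^2$. Indeed, if $\kappa h<M\delta$, both $W$ and $R^2$ have order $h^{2p}\delta^{-2s}$. Otherwise $M\delta\le\tau_J<2M\delta$, and the intervals $[\tau_0,h]$, $[\tau_{j+1},\tau_j]$ and $[0,\tau_J]$ contribute to $R^2$ amounts $O(w_0)$, $\asymp w_j$ and $\asymp w_J$, respectively.

We use the following form of almost orthogonality.

\begin{lemma}\label{lem:sum}
If $\|g_j\|_{H^b}\le\gamma_j\tau_j^{-b}$ for $b=b_0$ and $b=b_1$, then for $b_0<b<b_1$,
$$
\Big\|\sum_jg_j\Big\|_{H^b}^2\le C_{b,b_0,b_1}\sum_j\gamma_j^2\tau_j^{-2b}.
$$
\end{lemma}

\begin{proof}
By interpolation the hypothesis holds on all of $[b_0,b_1]$. Put $\eta=\min(b-b_0,b_1-b)$. For $i\le j$,
$$
|\langle g_i,g_j\rangle_{H^b}|\le\|g_i\|_{H^{b+\eta}}\|g_j\|_{H^{b-\eta}}\le2^{-\eta(j-i)}\,\gamma_i\tau_i^{-b}\,\gamma_j\tau_j^{-b}.
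$$
Sum over $i$ and $j$, using the Cauchy--Schwarz inequality.
\end{proof}

\section{Construction of the two statistics}\label{app:stat}

We prove Lemma~\ref{lem:stat}. The aim is to remove from $\chi$, at the least cost in variance, its part near the cell boundaries. We do so by averaging cutoffs over many scales, as in classical capacity estimates.

\medskip\noindent\emph{A cutoff at one scale.} Choose $\tau_\chi\le1$ such that $|\partial^\beta\chi|\le\tau_\chi^{-|\beta|}$ for $|\beta|\le L$, and such that $\tau_\chi$ is at most a small constant times the distance from $\supp\chi$ to $\partial D$. For $\tau\le\tau_\chi$, convolve the indicator of $\Gamma_{2\tau}$ with $\omega_\tau$ and multiply by $\chi$. The result $f_\tau\in C_c^\infty(D)$ satisfies
\begin{equation}\label{eq:cut}
f_\tau=\chi\text{ on }\Gamma_\tau,\qquad \supp f_\tau\subset\Gamma_{C\tau},\qquad |\partial^\beta f_\tau|\le C\tau^{-|\beta|}\quad(|\beta|\le L),
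\end{equation}
with $C$ independent of $\chi$. By (\ref{eq:vol}),
\begin{equation}\label{eq:cutnorm}
\|f_\tau\|_{H^b}\le C(\tau/h)^{1/2}\tau^{-b}
\end{equation}
for $b=0$ and $b=L$.

Put $\kappa_0=1/(2C_0^2)$. If the mesh is quasi-uniform and $\tau\le\kappa_0h$, we modify $f_\tau$ so that (\ref{eq:cutnorm}) also holds for $b=-L$. A smooth partition of unity on a lattice of spacing $c\tau$ splits $f_\tau$ into pieces supported in balls $B(z,\tau)$. By (\ref{eq:vol}), at most $C\tau^{1-m}/h$ pieces are nonzero.

For each of them take a cell $T$ containing $z$, and shrink it about $z$ by the factor $2C_0\tau/\diam T\le1$. This shows that $T$ contains a ball of radius $2\tau$ lying within distance $2C_0\tau$ of $z$. The concentric ball of radius $\tau$ is disjoint from $\Gamma_\tau$. Subtract from the piece a function supported in this smaller ball and having the same moments of degree less than $L$. We take it to be a fixed nonnegative bump, rescaled, times a polynomial. By scaling, it obeys the derivative bounds in (\ref{eq:cut}).

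The corrected pieces are supported in the balls $B(z,3C_0\tau)$, which have bounded overlap. Their sum, again called $f_\tau$, therefore still satisfies (\ref{eq:cut}). Each piece annihilates polynomials of degree less than $L$, so (\ref{eq:BH}) gives
$$
\Big|\int f_\tau g\Big|\le C\tau^{L+m/2}\sum_z|g|_{H^L(B(z,3C_0\tau))}\le C\tau^L(\tau/h)^{1/2}\|g\|_{H^L}.
$$
This is (\ref{eq:cutnorm}) for $b=-L$.

\medskip\noindent\emph{The statistics.} With the weights (\ref{eq:W}), define
$$
f=\sum_{j=0}^J\frac{w_j}{W}f_{\tau_j},\qquad
\Lambda_0=(-1)^p\lambda[\partial_k^p\chi],\qquad
\Lambda_1=(-1)^p\lambda[\partial_k^pf].
$$
Since $\kappa h\ge M\ell$ and $\delta\ge\ell$, we have $\tau_J\ge M\ell$. Hence $\chi-f$ vanishes on $\Gamma_{M\ell}$. For $v\in V$, Lemma~\ref{lem:quad}(a) and integration by parts in each cell give
$$
\Lambda_0(v)-\Lambda_1(v)=\sum_T\int_T(\chi-f)\,\partial_k^pv=0 .
$$
This is (i).

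For $\psi=\chi$ and $\psi=f$ we have $|\partial_k^p\psi|\le C\ell^{-p}$. Lemma~\ref{lem:quad}(b), with $b=L$ and $g=\zeta u_\theta$, gives
$$
\Big|(-1)^p\lambda[\partial_k^p\psi](u_\theta)-\int\psi\,\partial_k^pu_\theta\Big|\le C\ell^{L-p}\le C\ell .
$$
Also $\|f\|_{L^1}\le C\tau_0/h=C\kappa$ and $\ell\le\kappa$. This proves (ii). Property (iii) follows from Lemma~\ref{lem:quad}(c).

For (iv), Lemma~\ref{lem:quad}(c) gives
\begin{equation}\label{eq:L1norm}
\|\Lambda_1\|_*^2\le C\big(\|f\|_{H^{p-s}}^2+\delta^{2s}\|f\|_{H^p}^2\big).
\end{equation}
Suppose that $s<p$ or that the mesh is quasi-uniform. Then $p-s$ and $p$ both lie strictly between two exponents for which (\ref{eq:cutnorm}) holds. By Lemma~\ref{lem:sum}, the right side of (\ref{eq:L1norm}) is at most
$$
C\sum_{j=0}^J\frac{w_j^2}{W^2}\cdot\frac{\tau_j^{1-2p}(\tau_j+\delta)^{2s}}{h}
=C\sum_{j=0}^J\frac{w_j}{W^2}=\frac CW\le\frac{C_\kappa}{R^2}.
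$$
In the remaining case $s\ge p$, the second term of (\ref{eq:L1norm}) obeys the same bound, and the first is at most $C\|f\|_{L^2}^2\le C$. This proves (iv). \qed

\section{Global error of splines in the noise norm}\label{app:spline}

We prove Lemma~\ref{lem:spline}. Put $e=u-v$ and normalize so that $\|u\|_{C^p}+h^{-p}\sup|e|\le1$. Use the scales of (\ref{eq:W}) with $\kappa=\kappa_1$. If $\kappa_1h<M\delta$, then (\ref{eq:norms}) gives $\|e\|_{\bA}\le Ch^p\delta^{-s}\le CR$. So we may assume $M\delta\le\tau_J<2M\delta$.

On a cell $T$, let $P$ be a Taylor polynomial of $u$ of degree $p-1$. Then $|\partial^\beta(u-P)|\le Ch^{p-|\beta|}$ for $|\beta|\le p$. The polynomial $P-v$ is bounded by $Ch^p$ on a ball of radius $ch$ in $T$. By scaling and equivalence of norms, it satisfies the same derivative bounds on $T$. Hence
$$
|\partial^\beta e|\le Ch^{p-|\beta|}\quad\text{on }\Omega\setminus\Gamma,\qquad |\beta|\le p .
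$$
For $p\ge2$, the derivatives of $e$ of order $p-2$ are continuous, so they are Lipschitz on $\Omega$ with constant $Ch$.

For $x\in\supp\zeta$ and $\tau\le\tau_0$, put $E_\tau(x)=\inf_{\deg P<p}\sup_{B(x,\tau)}|e-P|$. Taylor's theorem gives
$$
E_\tau(x)\le Ch\tau^{p-1}\ \text{ for all }x,\qquad E_\tau(x)\le C\tau^p\ \text{ for }x\notin\Gamma_\tau .
$$
For $p=1$ the first bound is just $|e|\le h$. By (\ref{eq:vol}),
\begin{equation}\label{eq:osc}
\int_{\supp\zeta}E_\tau^2\le C\Big(h^2\tau^{2p-2}\,\frac\tau h+\tau^{2p}\Big)\le Ch\tau^{2p-1}.
\end{equation}

Let $g_0=\zeta\,(\omega_{\tau_0}*e)$, and $g_j=\zeta\,((\omega_{\tau_j}-\omega_{\tau_{j-1}})*e)$ for $1\le j\le J$. For $|\beta|\le L$ we have $|\partial^\beta g_0|\le Ch^p\tau_0^{-|\beta|}$. Since $\omega$ reproduces polynomials, $|\partial^\beta g_j|\le C\tau_j^{-|\beta|}E_{\tau_{j-1}}$ on $\supp\zeta$ for $j\ge1$. By (\ref{eq:osc}), $\|g_j\|_{H^b}^2\le Ch\tau_j^{2p-1-2b}$ for $b=0,L$ and $0\le j\le J$. Lemma~\ref{lem:sum} and (\ref{eq:norms}) now give
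$$
\|\omega_{\tau_J}*e\|_{\bA}^2\le C\Big\|\sum_{j=0}^Jg_j\Big\|_{H^s}^2\le C\sum_{j=0}^Jh\tau_j^{2p-1-2s}\le CW .
$$

The remainder $z=e-\omega_{\tau_J}*e$ satisfies $|z(x_i)|\le CE_{\tau_J}(x_i)$. Disjoint balls of radius $\ell/(2C_0)$ about the locations in $\Gamma_{\tau_J}$ lie in $\Gamma_{2\tau_J}$. By (\ref{eq:vol}) there are thus at most $Cn\tau_J/h$ such locations. As in (\ref{eq:osc}), $n^{-1}\sum_iz(x_i)^2\le Ch\tau_J^{2p-1}$, and (\ref{eq:norms}) gives
$$
\|z\|_{\bA}^2\le Ch\tau_J^{2p-1}\delta^{-2s}\le Cw_J .
$$
Adding the two parts, $\|e\|_{\bA}^2\le CW\le CR^2$. \qed

\end{document}
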